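# A Short Proof of the Period-2 Orbit of Deep Linear Networks at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can oscillate, rather than diverge, when its learning rate exceeds the classical stability threshold. For deep matrix factorization, the main theorem of [1] makes this precise: once the layers are balanced, every singular value within $\epsilon$ below its optimum lies on a period-2 orbit, for a learning rate in an explicit window above the threshold. The existing proof expands two gradient steps in powers of $\epsilon$ and checks a condition on the fourth derivative, so it applies only to small $\epsilon$. We give a short proof with no expansion. We first choose the second point of the orbit, then write $2/\eta$ exactly as a product of two means, and read off both ends of the window. The argument covers every depth $L\ge2$ and every $\epsilon$, and it needs no symmetry of the target matrix.

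## 1 Introduction

Neural networks are often trained with a learning rate $\eta$ for which the descent lemma gives no guarantee. The largest Hessian eigenvalue then stays near $2/\eta$ while the loss oscillates, a regime known as the edge of stability [2]. Deep linear networks (DLNs) are among the few deep models in which these oscillations can be studied exactly.

The paper [1] analyzes gradient descent (GD) on a DLN in two steps. It first shows that the singular vectors do not move, which leaves one scalar problem for each singular value. Its main result, Theorem 2, then gives a period-2 orbit of the scalar problem under a balancing hypothesis. The proof treats $\eta$ as the unknown. It expands the twice-iterated map at each end of the proposed window and finds a change of sign. At the lower end the linear and quadratic terms cancel, so the sign depends on derivatives of the loss up to order four.

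In this work, we take the second point of the orbit as the unknown. That point solves a monotone equation which does not contain $\eta$, and the learning rate is then an explicit quotient.

**Our Contributions.**

- **A Proof from One Identity.** Equation (7) below expresses $2/\eta$ as an integral mean times a harmonic mean. The theorem follows by elementary inequalities, with no composed map, remainder term or fourth derivative. The complete proof is Appendix B.2.
- **The Full Range of Amplitudes.** The theorem in [1] is stated for arbitrary $\epsilon$, but its proof requires $\epsilon$ to be small. Our proof has no such restriction, and it also shows that the learning rate is unique.

**Related Works.** The window and its Taylor-expansion proof are due to Chen and Bruna [3], whom [1] follows. The later treatments of Gan [5] and Litman [6] also rest on local expansions. Closest to our method are Litman [6], who solves the opposite-gradient equation locally before introducing $\eta$, and Hofmann [7], who solves the case $L=2$ by adding and subtracting the orbit equations. Our addition is identity (7) for general depth and its use to bound $\eta$ on both sides. Appendix A gives a fuller comparison.

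**Notation and Organization.** We write $[L]=\{1,\dots,L\}$, and $\mathbf 1\in\mathbb R^L$ is the all-ones vector. Throughout, $L\ge2$ and $n:=L-1$. Section 2 fixes the model, Section 3 states the results, and Section 4 gives an exact example. Proofs are in Appendix B. Appendix C contains two complements that the main proof does not use.

## 2 Background

### 2.1 Deep Matrix Factorization

Let $\mathbf M^\star=\mathbf U^\star\mathbf\Sigma^\star\mathbf V^{\star\top}\in\mathbb R^{d\times d}$ have rank $r$ and singular values $\sigma_1^\star\ge\dots\ge\sigma_d^\star$. The model of [1] runs GD on

$$f(\mathbf W_1,\dots,\mathbf W_L)=\tfrac12\|\mathbf W_L\cdots\mathbf W_1-\mathbf M^\star\|_{\mathsf F}^2,\qquad \mathbf W_L(0)=\mathbf 0,\quad \mathbf W_\ell(0)=\alpha\mathbf I_d\ \ (\ell<L).\tag{1}$$

To a singular value $\sigma=\sigma_i^\star$ it attaches the scalar loss

$$\mathcal L(\theta)=\tfrac12\,(w_1\cdots w_L-\sigma)^2,\qquad \theta=(w_1,\dots,w_L).\tag{2}$$

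### 2.2 Balancedness and the Stability Threshold

Fix $\sigma>0$ and put $s:=\sigma^{1/L}$.

**Definition 1 (Balanced State).** *A state is balanced if $\theta=x\mathbf 1$, where $x\ge0$ is the singular value shared by all layers.*

Conjecture 1 of [1] says that the gaps between layers tend to zero. It is a hypothesis of the main theorem there, and it is used to take the state to be balanced. We use the hypothesis in the same way.

At $x\mathbf 1$, every partial derivative of (2) equals $x^n(x^L-\sigma)$. GD therefore keeps the layers equal and moves their common value by

$$\mathrm{GD}_\eta(x)=x-\eta\,\mathcal L'(x),\qquad \mathcal L'(x):=x^n(x^L-\sigma).\tag{3}$$

Differentiating $\mathcal L'$ gives

$$\mathcal L''(s)=Ls^{2n},\qquad \mathcal L'''(s)=3nLs^{2n-1}.\tag{4}$$

The Hessian of (2) at $s\mathbf 1$ is $s^{2n}\mathbf 1\mathbf 1^\top$. Hence $\mathcal L''(s)$ is the sharpness at the balanced minimum, and $2/\mathcal L''(s)$ is the stability threshold.

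The proof in [1] works with $(x^L-\sigma)^2$. This multiplies $\mathcal L',\mathcal L'',\mathcal L'''$ by $2L$ and divides $\eta$ by $2L$, which gives an equivalent theorem. Lemma 2 of [1] reports the sharpness with a factor $2$ in place of $L$. The correct factor is $L$, as also found in [4], and we do not use that lemma.

## 3 Theoretical Results

### 3.1 Invariant Subspaces in Deep Linear Networks

For completeness, we also prove Theorem 1 of [1], which reduces (1) to (2). Call the weights *aligned* if

$$\mathbf W_L=\mathbf U^\star\mathbf D_L\mathbf V^{\star\top},\qquad \mathbf W_\ell=\mathbf V^\star\mathbf D_\ell\mathbf V^{\star\top}\quad(\ell<L),$$

with every $\mathbf D_\ell$ diagonal. Let $\theta^i\in\mathbb R^L$ collect the $i$-th diagonal entries of $\mathbf D_1,\dots,\mathbf D_L$.

**Theorem 1 (Singular Vector Invariance).** *For every $\eta$, GD on $f$ preserves alignment and updates each $\theta^i$ by GD on (2) with $\sigma=\sigma_i^\star$. The initialization in (1) is aligned. Along its trajectory, $\mathbf D_1=\dots=\mathbf D_{L-1}$, and $\theta^i=(\alpha,\dots,\alpha,0)$ for all $i>r$.*

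**Remarks.** This is the decoupling of modes familiar from Saxe et al. [8]. It is proved by substitution in Appendix B.1.

### 3.2 Periodic Orbits in Deep Linear Networks

**Theorem 2 (Periodic Orbit at the Edge of Stability).** *Let $L\ge2$, $\sigma>0$ and $\epsilon>0$. For every balanced state $x\mathbf 1$ with $x\in[s-\epsilon,s]$, there is a learning rate $\eta>0$ such that $\mathrm{GD}_\eta(\mathrm{GD}_\eta(x))=x$ and*

$$\mathcal L''(s)-\epsilon\,\mathcal L'''(s)<\frac2\eta<\mathcal L''(s).\tag{5}$$

*In particular, whenever the left side of (5) is positive,*

$$\frac{2}{\mathcal L''(s)}<\eta<\frac{2}{\mathcal L''(s)-\epsilon\,\mathcal L'''(s)}.$$

*If $0<x<s$, then $\eta$ is unique and $\mathrm{GD}_\eta(x)>s$, so the period is exactly two.*

**Sketch of the Proof.** Choose $y>s$ at which the gradient is opposite to the gradient at $x$. The learning rate that carries $x$ to $y$ then carries $y$ back to $x$. Its exact formula shows that $2/\eta$ lies between $Lx^{2n}$ and $L(xy)^n$. A tangent line bounds the first quantity, and the AM–GM inequality bounds the second. The details are in Appendix B.2.

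**Remarks.** The last display is the window stated in [1]. By (4), its right denominator is positive exactly when $\epsilon<s/(3n)$. For other $\epsilon$ that window is undefined or empty, as it is when $L=1$ or $\sigma=0$. Theorem 2 therefore covers every case in which the window contains a learning rate, and form (5) holds for all $\epsilon$.

Nothing is lost by reading the balancing hypothesis as exact equality of the layers. Proposition 1 in Appendix C shows that a nonnegative state of period exactly two must be balanced.

The orbit also lifts to the matrix problem for an arbitrary target. Take aligned weights with $\theta^i=x\mathbf 1$, and put every other $\theta^j$ at a minimizer of its own loss. By Theorem 1, GD on $f$ returns after two steps, and only the $i$-th mode moves. The symmetry assumption and the Hessian comparison of [1] are not needed for this.

## 4 An Exact Example

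Take $L=3$ and $\sigma=4149/41$, so that $s\approx4.660$. Then

$$-\mathcal L'(4)=\mathcal L'(5)=\frac{24400}{41},$$

and GD with $\eta=41/24400$ exchanges $x=4$ and $y=5$. With $\epsilon=s-4$, the quantities in the proof are, to one decimal,

$$\underbrace{212.5}_{\mathcal L''(s)-\epsilon\mathcal L'''(s)}<\underbrace{768}_{Lx^{2n}}<\underbrace{1190.2}_{2/\eta}<\underbrace{1200}_{L(xy)^n}<\underbrace{1414.7}_{\mathcal L''(s)}.$$

## 5 Conclusion

The period-2 orbit of a balanced DLN can be found by matching two gradients, and its learning rate can be bounded by comparing means. This proves the main theorem of [1] at every amplitude. Like that theorem, the result concerns existence. It does not say that the orbit is attracting, and it does not settle the balancing conjecture.

# Appendix

## A Related Work

**Local Expansions.** Chen and Bruna [3, Theorem 1] obtain the window of Theorem 2, for sufficiently small $\epsilon$, for a scalar loss $F$ with $F'''\ne0$ and $3(F''')^2>F''F^{(4)}$ at the minimum. Their Proposition 1 checks this for a class of squared losses that includes monomials. Gan [5, Theorem 4.2] uses a cubic expansion of the two-step map and adds local convergence. MacDonald et al. [9] prove convergence to a period-2 orbit through a normal form. These results treat more general losses than ours, but only near the threshold.

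**Opposite Gradients.** It is a standard observation that the two points of a period-2 orbit have opposite gradients. Litman [6, Section 2] solves this equation near a minimum by the implicit function theorem, independently of $\eta$. A quartic expansion then determines on which side of the threshold the orbit lies. Our proof eliminates $\eta$ in the same order. It replaces the implicit function theorem by monotonicity and the expansion by (7).

**Exact Orbit Equations.** For $L=2$, the orbit is known explicitly [3, 7]. In that case (7) reduces to the relation $xy=1/\eta$ in [7, Section 2.3]. Hofmann also studies deeper balanced maps and their large-depth limit. For general depth and a bounded range of learning rates, Ghosh et al. [4, Theorem 1] describe the orbit points as roots of an algebraic equation. The first formula in (9) below is their equation, rewritten in terms of the ratio of the two points.

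## B Deferred Proofs

### B.1 Invariant Subspaces in Deep Linear Networks

*Proof of Theorem 1.* The gradient of $f$ in $\mathbf W_\ell$ is

$$(\mathbf W_L\cdots\mathbf W_{\ell+1})^\top(\mathbf W_L\cdots\mathbf W_1-\mathbf M^\star)(\mathbf W_{\ell-1}\cdots\mathbf W_1)^\top .$$

At aligned weights, the inner orthogonal factors cancel. What remains has the same outer factors as $\mathbf W_\ell$, and its middle factor is the diagonal matrix $(\mathbf D_1\cdots\mathbf D_L-\mathbf\Sigma^\star)\prod_{k\ne\ell}\mathbf D_k$. The $i$-th entry of this matrix is $\partial_\ell\mathcal L(\theta^i)$ with $\sigma=\sigma_i^\star$, which proves the first claim.

The initialization is aligned, with $\theta^i=(\alpha,\dots,\alpha,0)$ for every $i$. Equal coordinates stay equal because (2) is symmetric. For $i>r$, this initial state has zero loss and never moves. ∎

### B.2 Periodic Orbits in Deep Linear Networks

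*Proof of Theorem 2.* The points $x=0$ and $x=s$ are fixed by (3), so for them any $\eta$ slightly above $2/\mathcal L''(s)$ works. Let $0<x<s$.

**The orbit.** On $[s,\infty)$, the function $\mathcal L'$ increases continuously from $0$ to $\infty$. Hence there is exactly one $y>s$ with

$$y^n(y^L-\sigma)=x^n(\sigma-x^L)=:c>0.\tag{6}$$

For $\eta:=(y-x)/c$, the map (3) sends $x$ to $x+\eta c=y$, and sends $y$ to $y-\eta c=x$. No other $\eta>0$ works, since the intermediate point must be positive with gradient $c$, and so must equal $y$.

**The learning rate.** By (6), $c/x^n+c/y^n=y^L-x^L$. Therefore

$$\boxed{\ \frac2\eta=\frac{y^L-x^L}{y-x}\cdot\frac{2x^ny^n}{x^n+y^n}\ }\tag{7}$$

The first factor is the mean of $Lu^n$ over $u\in[x,y]$. This function is increasing and lies below its chord, so its mean is between $Lx^n$ and $L(x^n+y^n)/2$. The second factor is at least $x^n$. Thus

$$Lx^{2n}\le\frac2\eta\le L(xy)^n.\tag{8}$$

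**The window.** Since $y^n>x^n$, equation (6) gives $y^L-\sigma<\sigma-x^L$. By AM–GM, $(xy)^{L/2}\le(x^L+y^L)/2<s^L$, so

$$L(xy)^n<Ls^{2n}=\mathcal L''(s).$$

The convex function $Lu^{2n}$ lies above its tangent at $s$, and $s-x\le\epsilon$. So by (4),

$$Lx^{2n}\ge Ls^{2n}-2nLs^{2n-1}\epsilon>\mathcal L''(s)-\epsilon\,\mathcal L'''(s).$$

Together with (8), these two bounds give (5). ∎

## C Auxiliary Results

The first result shows that the balancing hypothesis is necessary. The second shows that the construction above yields every positive orbit of period two.

**Proposition 1 (Periodicity Forces Balance).** *If GD on (2) exchanges two distinct points $\theta,\theta'\in\mathbb R^L$, then $|w_1|=\dots=|w_L|$.*

*Proof.* Put

$$\delta_\ell:=w'_\ell-w_\ell=-\eta\,\partial_\ell\mathcal L(\theta)=\eta\,\partial_\ell\mathcal L(\theta').$$

With $p=w_1\cdots w_L$, we have $w_\ell\,\partial_\ell\mathcal L(\theta)=p(p-\sigma)$ for every $\ell\in[L]$, and likewise at $\theta'$. Hence $w_\ell\delta_\ell$ and $w'_\ell\delta_\ell$ do not depend on $\ell$. Neither does their difference $\delta_\ell^2$, which is nonzero because $\theta\ne\theta'$. So $w_\ell^2=(w_\ell\delta_\ell)^2/\delta_\ell^2$ does not depend on $\ell$. ∎

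**Proposition 2 (All Positive Orbits).** *GD on (2) with $\eta>0$ has an orbit of period exactly two in $(0,\infty)^L$ if and only if $\eta>2/\mathcal L''(s)$. The orbit is then unique. Its points are $me^{-\tau}\mathbf 1$ and $me^{\tau}\mathbf 1$, where $m,\tau>0$ are determined by*

$$m^L=\sigma\,\frac{\cosh(n\tau)}{\cosh((2n+1)\tau)},\qquad \frac2\eta=m^{2n}\sum_{k=0}^{n}\frac{\cosh((n-2k)\tau)}{\cosh(n\tau)}.\tag{9}$$

*Proof.* By Proposition 1, such an orbit consists of $x\mathbf 1$ and $y\mathbf 1$ with $0<x<y$. Two such points are exchanged exactly when (6) and (7) hold. Substitute $x=me^{-\tau}$ and $y=me^\tau$, and use $(y^L-x^L)/(y-x)=\sum_{k=0}^nx^ky^{n-k}$. The two conditions become (9).

For $0\le a<b$, the ratio $\cosh(a\tau)/\cosh(b\tau)$ has logarithmic derivative $a\tanh(a\tau)-b\tanh(b\tau)<0$ on $\tau>0$. It therefore decreases strictly from $1$ to $0$. Consequently $m^{2n}$ decreases strictly from $s^{2n}$ to $0$, while the sum in (9) starts at $L$ and is positive and nonincreasing. Their product is continuous, so it takes each value in $(0,Ls^{2n})$ exactly once and takes no other value. ∎
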